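\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On the limit points and the convergence rate\\
of the globalized Riemannian Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bortoloti, Fernandes and Ferreira globalized Newton's method for a vector field $X$ by means of an angle test with parameter $\theta$ and an Armijo search with parameter $\sigma$. We strengthen both conclusions of their convergence theorem. First, if overlong Newton directions are discarded and the gradient safeguard is tilted by an arbitrarily small angle, then every accumulation point is a \emph{second-order} critical point of $\|X\|^2/2$. This holds for every $C^2$ field, every retraction and every infinite run. No randomness, curvature estimates or auxiliary evaluations are used. Second, we find the exact threshold on $\theta$ for superlinear convergence of the original method. In particular, for $\theta\le\sqrt\sigma$ the convergence is multistep superlinear however ill conditioned the nonsingular solution is. We also obtain rates when the covariant derivative at the solution has a one-dimensional kernel.
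\end{abstract}

\noindent{\bf Keywords:} Riemannian Newton method $\cdot$ Global convergence $\cdot$ Second-order critical point $\cdot$ Superlinear rate $\cdot$ Retraction.

\medskip
\noindent{\bf AMS Subject Classification:} 90C30, 49M15, 65K05.

\section{Introduction}

Eigenvalue problems and many other problems with geometric constraints amount to finding a singularity, that is, a zero, of a vector field $X$ on a Riemannian manifold \cite{AMS}. Newton's method does this quickly from a good initial point. To allow arbitrary initial points, one damps its steps so that the merit function $\varphi=\|X\|^2/2$ decreases. This was carried out with the exponential map in \cite{BFFY}, and with general retractions by Bortoloti, Fernandes and Ferreira \cite{BFF}. Their method accepts the Newton direction when the cosine of its angle with $-\grad\varphi$ is at least $\theta$, and otherwise uses $-\grad\varphi$ as a safeguard. Their main result \cite[Theorem 3]{BFF} states that every accumulation point $\bar p$ is critical for $\varphi$, and that the convergence is superlinear if $\nabla X(\bar p)$ is nonsingular. The proof of the first statement uses $\theta>0$. The second relies on \cite[Lemma 5]{BFF}, which requires $\theta<1/\kappa$, where $\kappa$ is the unknown condition number of $\nabla X(\bar p)$. Related work treats nonsmooth fields \cite{OO}, maps into vector bundles \cite{WS}, and a Levenberg--Marquardt method under a local error bound \cite{AOT}.

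A critical point of $\varphi$ may be a saddle at which $X\neq0$. The classical remedy uses negative curvature \cite{MS,BAC}, and so needs second derivatives of $X$ or approximations of them. Random perturbations are another remedy \cite{CB}. Without either, the available results exclude convergence to a strict saddle for \emph{almost every} initial point. This is known for gradient descent with a constant step \cite{Lee}. Mu\c{s}at and Boumal \cite{MB} proved it for a stabilized Armijo search, with an analytic retraction and almost every initial step size. Truong \cite{Tru} treated a special class of saddles for a Levenberg--Marquardt method. These results concern limits and say nothing about the accumulation points of a nonconvergent sequence. Kreusser, Osher and Wang \cite{KOW} proposed a deterministic, time-dependent change of the gradient direction, and showed that it reduces the dimension of the set attracted by certain quadratic saddles.

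Concerning the rate, it is well known that the condition $\theta<1/\kappa$ can be avoided by replacing the angle test with a different one \cite{DFK,IS}. We know of no analysis of the angle test itself beyond that condition. When $\nabla X(\bar p)$ is singular, Newton's method and its damped version converge linearly from a starlike domain under a second-order regularity condition \cite{Gri,FIS}, but a globalized method is not guaranteed to enter that domain. Deflation restores quadratic convergence locally by using higher derivatives \cite{LVZ}.

Our main contribution is Theorem~\ref{th:main}. It concerns an algorithm that contains the method of \cite{BFF} and has two optional features: a bound on the length of the Newton direction, and a small deterministic tilt of the safeguard. When both are active, every accumulation point is second-order critical. There is no exceptional set of parameters or of infinite runs, and the saddles may be degenerate and nonisolated. To our knowledge, this is the first such result for a deterministic globalization of Newton's method that neither computes nor estimates curvature. The other parts of the theorem apply also to the unmodified method. They replace $1/\kappa$ by an optimal threshold, which always exceeds $\sqrt\sigma$, and they give rates at singularities of corank one, from whatever direction these are approached.

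Several ideas are borrowed. The length test is standard \cite{IS}. Dense families of directions were used for second-order convergence of direct search in \cite{AA}. Lemma~\ref{le:cone} is an instability argument in the manner of Chetaev \cite{Che}, and the moments in Lemma~\ref{le:mom} go back to Akaike's analysis of steepest descent \cite{Aka}. The principle that gradient steps lead into a valley where a long step is effective appears in \cite{DDJ}, where it gives a nearly linear rate under quartic growth.

Section~\ref{sec:pre} contains notation and two auxiliary results. The algorithm and its analysis are in Section~\ref{sec:glob}. Section~\ref{sec:ex} shows that the thresholds are optimal and gives an application, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $\M$ is a smooth Riemannian manifold of dimension $n$, with metric $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$, distance $d$ and Levi-Civita connection $\nabla$. A \emph{retraction} is a smooth map $R:T\M\to\M$ whose restrictions $R_p$ to the tangent spaces satisfy $R_p(0)=p$ and $R_p'(0)=I$. We fix an open set $\Omega\subset\M$ and a $C^1$ vector field $X$ on $\Omega$, and we seek $p$ with $X(p)=0$. We put
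\[
\varphi=\tfrac12\|X\|^2,\qquad g=\grad\varphi=(\nabla X)^*X,
\]
and $\varphi=+\infty$ outside $\Omega$. A \emph{strict saddle} is a critical point of $\varphi$ at which $\Hess\varphi$ has a negative eigenvalue.

Near a given point $\bar p$ we use normal coordinates $x$, so that $d(p,\bar p)=|x|$, and we identify tangent vectors with their coordinate vectors. The Euclidean product and norm are written $u\cdot v$ and $|u|$. Let $F(x)\in\R^n$ be the components of $X$ in an orthonormal frame that is parallel along the geodesics from $\bar p$. Then $\varphi=|F|^2/2$ and
\begin{equation}\label{eq:chart}
\begin{gathered}
\langle u,v\rangle=u\cdot v+O(|x|^2|u||v|),\qquad R_x(v)=x+v+O(|v|^2),\\
\nabla X(x)=F'(x)+O(|x||F(x)|).
\end{gathered}
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line.

We fix continuous vector fields $E_1,\dots,E_l$ that span every tangent space and satisfy $\sum_i\|E_i\|\le1$. One may take, for instance, the rescaled gradients of the coordinate functions of an embedding of $\M$ in $\R^l$. We also fix rationally independent real numbers $\omega_1,\dots,\omega_l$, and set
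\[
W(p,t)=\sum_{i=1}^l\cos(\omega_it)E_i(p).
\]

\begin{lemma}\label{le:kron}
For each $u\in T_{\bar p}\M$ there is $\zeta>0$ with the following property. For every $\varepsilon>0$ there is $T>0$ such that every interval of length $T$ contains a $t$ with $\|W(\bar p,t)-\zeta u\|<\varepsilon$.
\end{lemma}
\begin{proof}
Choose $\zeta>0$ so that $\zeta u=\sum a_iE_i(\bar p)$ with all $|a_i|\le1$. The points $\vartheta$ of the $l$-torus with $\|\sum\cos(\vartheta_i)E_i(\bar p)-\zeta u\|<\varepsilon$ form a nonempty open set $U$. By Kronecker's theorem, every orbit of the flow $\vartheta\mapsto\vartheta+t\omega$ is dense. By compactness, finitely many translates of $U$ along the flow cover the torus. Hence the visits to $U$ have bounded gaps.
\end{proof}

For $\kappa\ge1$ and $\sigma\in(0,1/2)$ we define two thresholds:
\begin{equation}\label{eq:thr}
\theta_0(\kappa)=\frac{2\kappa}{1+\kappa^2},\qquad
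\theta_1(\kappa,\sigma)=
\begin{cases}
\theta_0(\kappa),&\text{if }\theta_0(\kappa)^2\ge2\sigma,\\[1mm]
\dfrac{\sigma}{\sqrt{\sigma-\theta_0(\kappa)^2/4}},&\text{otherwise.}
\end{cases}
\end{equation}
They satisfy $1/\kappa\le\theta_0\le\theta_1\le1$. Moreover $\theta_1>\sqrt\sigma$, and $\theta_1\to\sqrt\sigma$ as $\kappa\to\infty$.

Given a symmetric positive definite matrix $H$ and $x\ne0$, write
\[
\mu_j=x\cdot H^jx,\qquad Q(x)=\frac{\mu_1}{\mu_0},\qquad \chi(x)=\frac{\mu_1^2}{\mu_0\mu_2}.
\]
The first assertion of the next lemma is the Kantorovich inequality. The second says that an Armijo gradient step from a point with small $\chi$ decreases the Rayleigh quotient $Q$.

\begin{lemma}\label{le:mom}
Let $H$ have condition number $\kappa^2$. Then $\chi(x)\ge\theta_0(\kappa)^2$. If
\[
\chi(x)<\theta_1(\kappa,\sigma)^2\qquad\text{and}\qquad 0<\alpha\le2(1-\sigma)\mu_2/\mu_3,
\]
then $x_+=x-\alpha Hx$ is nonzero and $Q(x_+)<Q(x)$.
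\end{lemma}
\begin{proof}
After rescaling $H$ and $\alpha$, the extreme eigenvalues of $H$ have sum $1$. Their product is then $P=\theta_0^2/4$, and $H-H^2-PI$ is positive semidefinite. Hence $\mu_{j+2}\le\mu_{j+1}-P\mu_j$. With $b=\mu_2/\mu_1$, the cases $j=0$ and $j=1$ read
\begin{equation}\label{eq:mom}
\chi\,b(1-b)\ge P,\qquad 0<\mu_3/\mu_2\le1-P/b.
\end{equation}
The first inequality gives $\chi\ge4P=\theta_0^2$.

If $\chi<\theta_1^2$, we are therefore in the second case of \eqref{eq:thr}. Thus $P<\sigma/2$ and $\chi<\sigma^2/(\sigma-P)$. It suffices to prove that
\[
D:=\mu_1|x_+|^2-\mu_0\,x_+\cdot Hx_+
=2\alpha(\mu_0\mu_2-\mu_1^2)-\alpha^2(\mu_0\mu_3-\mu_1\mu_2)
\]
is positive. Using $\mu_0\mu_3\ge\mu_1\mu_2$, the bound on $\alpha$, and \eqref{eq:mom}, we obtain
\begin{equation}\label{eq:D}
\frac{D}{2\alpha\mu_0\mu_2}\ge\sigma-\chi+(1-\sigma)\frac{\mu_1\mu_2}{\mu_0\mu_3}
\ge\sigma-\chi+(1-\sigma)\frac{\chi b^2}{b-P}.
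\end{equation}
Suppose that $D\le0$. Then $(1-\sigma)b^2/(b-P)\le1-\sigma/\chi<P/\sigma$, which gives
\[
(\sigma b-P)\big((1-\sigma)b-P\big)<0 .
\]
Since $\sigma<1/2$, it follows that $b<P/\sigma<1/2$. Now \eqref{eq:mom} yields $\chi\ge P/(b(1-b))>\sigma^2/(\sigma-P)$, a contradiction.
\end{proof}

\section{Globalization of Newton method}\label{sec:glob}

In this section we state the algorithm, study its steps near saddles and near singularities, and then prove the main theorem.

\subsection{Tilted damped Newton method}

\hrule
\begin{algorithm}\label{alg}
{\bf Tilted damped Newton method}
\begin{description}
\item[Step 0.] Choose $\sigma\in(0,1/2)$, $\theta\in[0,1]$, $\eta\in[0,1]$ and $\Delta\in(0,\infty]$, with $\theta>0$ or $\Delta<\infty$. Take $p_0\in\Omega$, and set $t_0=0$ and $k=0$.
\item[Step 1.] Let $g_k=g(p_k)$. If $g_k=0$, stop. Compute a solution $v$, if there is one, of
\begin{equation}\label{eq:newton}
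X(p_k)+\nabla X(p_k)v=0.
\end{equation}
If $v$ exists and
\begin{equation}\label{eq:test}
\langle g_k,v\rangle\le-\theta\|g_k\|\|v\|,\qquad\|v\|\le\Delta,
\end{equation}
set $v_k=v$ (a \emph{Newton step}). Otherwise set
\begin{equation}\label{eq:tilt}
v_k=-g_k-\epsilon_k\,\eta\min\{1,\|X(p_k)\|\}\,\|g_k\|\,W(p_k,t_k)
\end{equation}
(a \emph{safeguard step}), where $\epsilon_k=1$ if $\langle g_k,W(p_k,t_k)\rangle\ge0$ and $\epsilon_k=-1$ if not.
\item[Step 2.] Let $\alpha_k$ be the largest $\alpha\in\{1,1/2,1/4,\dots\}$ such that
\begin{equation}\label{eq:armijo}
\varphi(R_{p_k}(\alpha v_k))\le\varphi(p_k)+\sigma\alpha\langle g_k,v_k\rangle,
\end{equation}
and set $p_{k+1}=R_{p_k}(\alpha_kv_k)$.
\item[Step 3.] Set $t_{k+1}=t_k+1/(k+1)+\|g_k\|^{1/2}$, increase $k$ by one, and go to Step 1.
\end{description}
\end{algorithm}
\hrule
\medskip

For $\eta=0$ and $\Delta=\infty$ this is Algorithm 3 of \cite{BFF}. For $\eta>0$ the safeguard deviates from $-g_k$ by an angle of at most $\arctan\eta$, and the only additional memory is the number $t_k$. The directions satisfy
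\begin{align}
\langle g_k,v_k\rangle&=-\|X(p_k)\|^2,& \theta\|g_k\|\|v_k\|&\le\|X(p_k)\|^2&&\text{at Newton steps},\label{eq:dirN}\\
\langle g_k,v_k\rangle&\le-\|g_k\|^2,& \|v_k\|&\le2\|g_k\|&&\text{at safeguard steps}.\label{eq:dirS}
\end{align}
Hence Step 2 is well defined and $\{\varphi(p_k)\}$ decreases to a limit. As in \cite{BFF}, we assume from now on that $\{p_k\}$ is infinite, so that $g_k\neq0$ for all $k$. Finite termination is discussed in Remark~\ref{re:stop}. The first lemma is standard.

\begin{lemma}\label{le:first}
Every accumulation point $\bar p\in\Omega$ of $\{p_k\}$ is a critical point of $\varphi$. If, in addition, $\bar p$ is an isolated singularity of $X$ and $\|v_k\|\to0$ along every subsequence converging to $\bar p$, then $p_k\to\bar p$.
\end{lemma}
\begin{proof}
Suppose that $g(\bar p)\ne0$, so that also $X(\bar p)\ne0$. For $p_k$ near $\bar p$, relations \eqref{eq:test}, \eqref{eq:dirN} and \eqref{eq:dirS} give $\|v_k\|\le C$ and $\langle g_k,v_k\rangle\le-c$. Since $\varphi\circ R$ is $C^1$ near $0\in T_{\bar p}\M$, inequality \eqref{eq:armijo} holds for all $\alpha$ below a positive bound independent of such $k$. Thus $\varphi$ drops by a fixed amount infinitely often, which is impossible.

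For the second assertion, note that $\varphi(p_k)\to0$. Take a compact ball $B\subset\Omega$ around $\bar p$ that contains no other singularity. The iterates lying in $B$ converge to $\bar p$, so their steps tend to zero. Therefore $p_k\in B$ implies $p_{k+1}\in B$ for large $k$.
\end{proof}

The next lemma expresses the Armijo inequality in terms of gradients alone. It will be used both at saddles and at degenerate singularities. We write $x_k$ for the coordinates of $p_k$.

\begin{lemma}\label{le:safe}
Let $\bar p$ be a critical point of $\varphi$ near which $X$ is $C^2$. Let $H=\Hess\varphi(\bar p)$, let $\Pi$ be the orthogonal projection onto $\ker H$, and let $q(y)=\frac12\,y\cdot H^\dagger y$, where $H^\dagger$ is the Moore--Penrose inverse. There is $\bar\alpha>0$ such that every safeguard step with $x_k$ sufficiently close to $0$ satisfies $\alpha_k\ge\bar\alpha$, $|x_{k+1}-x_k|\le3\|g_k\|$, and
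\begin{align}
g_{k+1}&=g_k+\alpha_kHv_k+o(|g_k|),\label{eq:g}\\
q(g_{k+1})&\le q(g_k)-\sigma\alpha_k|g_k|^2-\alpha_k\,\Pi g_k\cdot v_k+o(|g_k|^2).\label{eq:q}
\end{align}
The error terms are uniform as $x_k\to0$.
\end{lemma}
\begin{proof}
By \eqref{eq:chart} and \eqref{eq:dirS}, $R_{x_k}(\alpha v_k)-x_k=\alpha v_k+O(|g_k|^2)$ for $\alpha\in(0,1]$. This bounds the step. It also proves \eqref{eq:g}, because $g$ is $C^1$ and $g'(0)=H$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\varphi(R_{x_k}(\alpha v_k))-\varphi(x_k)=\alpha\,g_k\cdot v_k+\tfrac12\alpha^2\,v_k\cdot Hv_k+o(|g_k|^2).
\end{equation}
Fix a trial step $\bar\alpha$ with $\bar\alpha\|H\|\le(1-\sigma)/4$. By \eqref{eq:dirS} and \eqref{eq:taylor}, it satisfies \eqref{eq:armijo} when $x_k$ is small, so $\alpha_k\ge\bar\alpha$. Finally, \eqref{eq:g} and \eqref{eq:taylor} give
\begin{align*}
q(g_{k+1})-q(g_k)&=\alpha_k(g_k-\Pi g_k)\cdot v_k+\tfrac12\alpha_k^2\,v_k\cdot Hv_k+o(|g_k|^2)\\
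&=\varphi(x_{k+1})-\varphi(x_k)-\alpha_k\,\Pi g_k\cdot v_k+o(|g_k|^2).
\end{align*}
Inequality \eqref{eq:q} follows from \eqref{eq:armijo} and \eqref{eq:dirS}.
\end{proof}

\subsection{Behavior near a strict saddle}

We now find a cone that the gradients cannot enter without driving the iterates away from the saddle for good.

\begin{lemma}\label{le:cone}
Assume that $\Delta<\infty$ and that an accumulation point $\bar p$ is a strict saddle near which $X$ is $C^2$. With the notation of Lemma~\ref{le:safe}, there are $\delta,a>0$ and a quadratic form $V$ such that the following hold.
\begin{itemize}
\item[(a)] Every step with $|x_k|<\delta$ is a safeguard step to which Lemma~\ref{le:safe} applies, and
\begin{equation}\label{eq:V}
V(g_{k+1})\le V(g_k)-2a|g_k|^2+(2/\sigma)|\Pi g_k|^2 .
\end{equation}
\item[(b)] The numbers $\gamma_k=\sup\{\|g_j\|:\ j\ge k,\ d(p_j,\bar p)<\delta\}$ tend to $0$.
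\item[(c)] $V(g_k)\ge0$ for all sufficiently large $k$ with $|x_k|<\delta/2$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $X(\bar p)\neq0$, since otherwise $H=F'(0)^TF'(0)$ would be positive semidefinite. Hence $\|X\|^2>\Delta\|g\|$ near $\bar p$, and by \eqref{eq:dirN} no Newton step is taken there.

Choose $L>0$ with $|q(y)|\le L|y|^2$ for all $y$, and put
\[
a=\frac{\sigma\bar\alpha}{8},\qquad V(y)=q(y)+\frac{2L}{\sigma a}|\Pi y|^2 .
\]
By \eqref{eq:g}, $|\Pi g_{k+1}|^2=|\Pi g_k|^2+o(|g_k|^2)$. Combining this with \eqref{eq:q}, \eqref{eq:dirS} and the inequality $2|\Pi g_k||g_k|\le(\sigma/2)|g_k|^2+(2/\sigma)|\Pi g_k|^2$, we get
\[
V(g_{k+1})\le V(g_k)-4a|g_k|^2+(2/\sigma)|\Pi g_k|^2+o(|g_k|^2).
\]
This proves (a) for small $\delta$. Item (b) holds because $\sigma\bar\alpha\|g_j\|^2\le\varphi(p_j)-\varphi(p_{j+1})$ whenever $|x_j|<\delta$.

To prove (c), note that $V(y)<0$ implies $(2/\sigma)|\Pi y|^2\le a|y|^2$, and that $-V(y)\le L|y|^2$ for all $y$. Thus, if $|x_j|<\delta$ and $V(g_j)<0$, inequality \eqref{eq:V} gives
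\begin{equation}\label{eq:grow}
-V(g_{j+1})\ge-V(g_j)+a|g_j|^2\ge(1+a/L)\big(-V(g_j)\big).
\end{equation}
Suppose that $|x_k|<\delta/2$ and $V(g_k)<0$. Since $V\circ g$ is bounded on the ball $|x|<\delta$, there is a first index $i>k$ with $|x_i|\ge\delta$. By \eqref{eq:grow},
\[
a|g_j|^2\le-V(g_{j+1})\le L(1+a/L)^{j+1-i}|g_i|^2,\qquad k\le j<i.
\]
Also $|g_i|\le C|g_{i-1}|$ by \eqref{eq:g}. Summing a geometric series, we conclude that
\[
\delta/2\le3\sum_{j=k}^{i-1}\|g_j\|\le C\|g_{i-1}\|\le C\gamma_k,
\]
with $C$ independent of $k$. By (b), this is impossible for large $k$.
\end{proof}

\subsection{Behavior near a singularity of corank one}

\begin{definition}
Let $m\ge2$ be an integer. A singularity $\bar p$ of $X$ has \emph{corank one and order at most $m$} if $\ker\nabla X(\bar p)$ is one-dimensional and, near $\bar p$, the field $X$ is $C^m$ and $\|X(p)\|\ge c\,d(p,\bar p)^m$. The least such $m$ is its \emph{order}.
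\end{definition}

Let $\bar p$ have corank one and order $m$, and let $e$ be a unit vector spanning $\ker F'(0)$. After a constant rotation of the frame, $F=(z,h)\in\R^{n-1}\times\R$, where $z'(0)$ is onto and $h'(0)=0$. Put $s=x\cdot e$. Then $(s,z)$ is a system of $C^m$ coordinates, and the coordinate field $\tau=\partial/\partial s$ satisfies $z'\tau=0$ and $\tau=e+O(|x|)$.

Since $h(s,z)=h(s,0)+O(|x||z|)$, the norm $|F|$ is comparable to $|z|+|h(s,0)|$. Hence $h(s,0)$ vanishes to order exactly $m$ at $s=0$, and for some $\beta\ne0$,
\begin{equation}\label{eq:h}
h=\beta s^m+o(|s|^m)+O(|x||z|),\qquad
\partial_sh=m\beta s^{m-1}+o(|s|^{m-1})+O(|z|).
\end{equation}
The next lemma shows that the Newton direction is accepted as soon as the gradient has a large enough component along $e$.

\begin{lemma}\label{le:accept}
Let $\bar p$ have corank one and order $m$, and let $\theta'>\theta$. In a punctured neighborhood of $\bar p$ we have
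\begin{equation}\label{eq:loj}
|g|\ge c|F|^{2-1/m}.
\end{equation}
Moreover, at every point of this neighborhood with $|g\cdot e|\ge\theta'|g|$, the Newton equation has a unique solution, and this solution satisfies \eqref{eq:test}.
\end{lemma}
\begin{proof}
From $d\varphi=z\cdot dz+h\,dh$ and $h'=O(|x|)$ we obtain
\begin{equation}\label{eq:ge}
|z|\le C(|g|+|x||h|),\qquad g\cdot e=h\,\partial_sh+O(|x||g|).
\end{equation}
Consider any sequence of points $x\to0$, $x\neq0$, along which $|g|=o(|F|)$. Then $|z|=o(|F|)$, and \eqref{eq:h} gives
\begin{equation}\label{eq:valley}
|F|\sim|h|\sim|\beta||s|^m,\qquad |z|=o(|s|^m),\qquad|x|\sim|s|,\qquad\partial_sh\sim m\beta s^{m-1}.
\end{equation}
Along such a sequence, $|g|\ge(1-o(1))|h\,\partial_sh|\ge c|F|^{2-1/m}$. If \eqref{eq:loj} failed, there would be a sequence with $|g|=o(|F|^{2-1/m})$. It would be of the kind just considered, which is a contradiction.

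Now consider a sequence $x\to0$, $x\ne0$, with $|g\cdot e|\ge\theta'|g|$. By \eqref{eq:ge}, $|g|=O(|x||h|)=o(|F|)$, so \eqref{eq:valley} holds. Write $v=v_\perp+v_\tau\tau$ with $v_\perp\cdot e=0$. By \eqref{eq:chart}, the Newton equation reads
\[
\begin{pmatrix}A+o(1)&O(|s|^{m+1})\\ O(|s|)&\partial_sh+O(|s|^{m+1})\end{pmatrix}
\begin{pmatrix}v_\perp\\ v_\tau\end{pmatrix}
=-\begin{pmatrix}z\\ h\end{pmatrix},
\]
where $A$, the restriction of $z'(0)$ to $e^\perp$, is invertible. Eliminating $v_\perp$, we find that the solution is unique, that $v_\tau\sim-h/\partial_sh\sim-s/m$, and that $v_\perp=o(|s|)$. Thus $v\to0$ and, by \eqref{eq:ge},
\[
\frac{-\langle g,v\rangle}{\|g\|\|v\|}=\frac{|F|^2}{\|g\|\|v\|}
\sim\frac{|h\,\partial_sh|}{|g|}\ge\theta'-o(1).
\]
Hence \eqref{eq:test} eventually holds along every such sequence, which proves the lemma.
\end{proof}

The angle test also provides a lower bound for the damping factor.

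\begin{lemma}\label{le:damp}
Let $\bar p$ have corank one and order $m$, let $\theta>0$, and put $\rho=|F|^{1/m}$. Every Newton step from a point sufficiently close to $\bar p$ satisfies
\[
|v_k|\le C\rho(x_k),\qquad \alpha_k\ge c\,\rho(x_k)^{2(m-2)/3}.
\]
\end{lemma}
\begin{proof}
We drop the index $k$ and assume $\rho\le1$. We have $|x|=O(\rho)$. By \eqref{eq:dirN} and \eqref{eq:loj}, $|g||v|=O(|F|^2)$ and $|v|=O(\rho)$. Then \eqref{eq:chart} gives $F'v=-F+O(\rho^2|F|)$.

Let $0<\alpha\le\xi\rho^{2(m-2)/3}$, where $\xi\in(0,1)$ will be fixed below. The implied constants do not depend on $\xi$. In passing from $x$ to $R_x(\alpha v)$, the coordinates $y=(s,z)$ change by
\[
(\delta s,\delta z)=\alpha y'(x)v+r,\qquad |r|=O(\alpha^2|v|^2).
\]
In particular, $\delta s=O(\alpha\rho)$ and $\delta z=O(\alpha\rho^m+\alpha^2\rho^2)$.

As a function of $y$, the map $F$ is linear except for its component $h$. The second derivatives of $h$ are bounded. Moreover $\partial_s^2h=O(|s|^{m-2}+|z|)$, which is trivial for $m=2$ and follows from $h\in C^m$ for $m\ge3$. The remainder in the first-order expansion of $F$ in $y$ is therefore
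\[
O\big((\rho^{m-2}+\alpha^2\rho^2)|\delta s|^2+|\delta s||\delta z|+|\delta z|^2\big)
=O(\alpha^2\rho^m+\alpha^3\rho^3)=O(\xi\alpha|F|).
\]
Consequently, with $\tilde r=(D_yF)r$,
\[
F(R_x(\alpha v))=(1-\alpha)F+\tilde r+O\big((\xi+\rho^2)\alpha|F|\big).
\]
The vector $\tilde r$ satisfies
\[
F\cdot\tilde r=(D_y\varphi)r=O(\alpha^2|g||v|^2)=O(\xi\alpha|F|^2),\qquad
|\tilde r|^2=O(\alpha^4\rho^4)=O(\xi\alpha|F|^2).
\]
It follows that $\varphi(R_x(\alpha v))\le\big(1-2\alpha+C(\xi+\rho^2)\alpha\big)\varphi(x)$. Fix $\xi$ with $C\xi\le1/2$. For $x$ close to $0$, the right-hand side is then at most $(1-2\sigma\alpha)\varphi(x)$, and this is \eqref{eq:armijo}. Hence $\alpha_k\ge\xi\rho^{2(m-2)/3}/2$.
\end{proof}

\subsection{Convergence analysis}

We can now prove the main result. Items (ii) and (iii) allow $\eta=0$ and $\Delta=\infty$, so they apply to the method of \cite{BFF} as it stands.

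\begin{theorem}\label{th:main}
Let $X$ be a $C^1$ vector field on an open set $\Omega\subset\M$, and let $R$ be any retraction. Let $\bar p\in\Omega$ be an accumulation point of an infinite sequence $\{p_k\}$ generated by Algorithm~\ref{alg}. Then $\grad\varphi(\bar p)=0$, and the following hold.
\begin{itemize}
\item[(i)] If $\eta>0$, $\Delta<\infty$ and $X$ is $C^2$ near $\bar p$, then $\Hess\varphi(\bar p)$ is positive semidefinite.
\item[(ii)] Suppose that $\nabla X(\bar p)$ is nonsingular, with condition number $\kappa$. Then $X(\bar p)=0$ and $p_k\to\bar p$. If $\theta<\theta_1(\kappa,\sigma)$, and in particular whenever $\theta\le\sqrt\sigma$, there is an integer $N\ge1$ such that
\begin{equation}\label{eq:super}
\lim_{k\to\infty}\frac{d(p_{k+N},\bar p)}{d(p_k,\bar p)}=0 .
\end{equation}
If $\theta<\theta_0(\kappa)$, this holds with $N=1$.
\item[(iii)] Suppose that $\bar p$ is a singularity of corank one and order $m$, and that $0<\theta<\sqrt\sigma$. Then $p_k\to\bar p$, and there is $C$ such that, for small $\varepsilon>0$, we have $d(p_k,\bar p)\le\varepsilon$ whenever
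\[
k\ge\begin{cases}C\log^2(1/\varepsilon),&\text{if }m=2,\\
C\,\varepsilon^{-2(m-2)/3}\log(1/\varepsilon),&\text{if }m\ge3.\end{cases}
\]
\end{itemize}
\end{theorem}

\begin{proof}
The point $\bar p$ is critical by Lemma~\ref{le:first}.

\medskip
\emph{Proof of (i).} Suppose that $H=\Hess\varphi(\bar p)$ satisfies $Hu=-\nu u$ with $|u|=1$ and $\nu>0$. Take $\delta$, $a$, $V$, $\gamma_k$ from Lemma~\ref{le:cone}, and $\zeta$ from Lemma~\ref{le:kron}. We first construct indices $k_i\to\infty$ with
\begin{equation}\label{eq:ki}
x_{k_i}\to0,\qquad W(\bar p,t_{k_i})\to\zeta u .
\end{equation}
Let $0<\varepsilon<\delta$, and let $T$ be given by Lemma~\ref{le:kron}. There are arbitrarily large $k$ with
\[
|x_k|<\varepsilon/2,\qquad 3T\gamma_k^{1/2}<\varepsilon/2,\qquad 1/(k+1)+\gamma_k^{1/2}<\varepsilon .
\]
Choose $t\in[t_k,t_k+T]$ with $\|W(\bar p,t)-\zeta u\|<\varepsilon$. Since $t_j\to\infty$, there is $k'\ge k$ with $t_{k'}\le t<t_{k'+1}$. For $j\ge k$ with $|x_j|<\delta$ we have
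\[
|x_{j+1}-x_j|\le3\|g_j\|\le3\gamma_k^{1/2}(t_{j+1}-t_j).
\]
By induction, $|x_j|<\varepsilon$ for $k\le j\le k'$, and therefore $t-t_{k'}<\varepsilon$. As $W(\bar p,\cdot)$ is Lipschitz, $\|W(\bar p,t_{k'})-\zeta u\|\le C\varepsilon$. Letting $\varepsilon\to0$ gives \eqref{eq:ki}.

For each fixed $j\ge0$, it follows that $x_{k_i+j}\to0$ and $t_{k_i+j}-t_{k_i}\to0$. Hence $W(p_{k_i+j},t_{k_i+j})\to\zeta u$. By \eqref{eq:g}, the vectors $g_{k_i+j}/|g_{k_i}|$ are bounded in $i$. Passing to a diagonal subsequence, we may assume that for every $j$,
\[
g_{k_i+j}/|g_{k_i}|\to y_j,\qquad\alpha_{k_i+j}\to\hat\alpha_j\in[\bar\alpha,1],\qquad\epsilon_{k_i+j}\to\hat\epsilon_j\in\{-1,1\}.
\]
Put $\hat\eta=\zeta\eta\min\{1,\|X(\bar p)\|\}$, which is positive because $X$ does not vanish at a strict saddle. Taking limits in \eqref{eq:tilt} and \eqref{eq:g}, we obtain
\[
|y_0|=1,\qquad y_{j+1}=y_j-\hat\alpha_jH\big(y_j+\hat\epsilon_j\hat\eta|y_j|u\big),\qquad\hat\epsilon_j\,y_j\cdot u\ge0 .
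\]
By the last inequality, the tilt cannot cancel the component of $y_j$ along $u$:
\[
|y_{j+1}\cdot u|=(1+\hat\alpha_j\nu)|y_j\cdot u|+\hat\alpha_j\nu\hat\eta|y_j| .
\]
Thus $|y_1\cdot u|>0$, and $|y_j|\to\infty$. On the other hand, $\Pi y_j=\Pi y_0$ for all $j$, so \eqref{eq:V} gives in the limit
\[
V(y_{j+1})\le V(y_j)-2a|y_j|^2+2/\sigma .
\]
Therefore $V(y_j)\to-\infty$. But Lemma~\ref{le:cone}(c) implies $V(y_j)\ge0$ for every $j$. This contradiction proves (i).

\medskip
\emph{Proof of (ii).} Since $\nabla X(\bar p)^*X(\bar p)=0$, we have $X(\bar p)=0$. Let $H=F'(0)^TF'(0)$, whose condition number is $\kappa^2$, and use the notation of Lemma~\ref{le:mom}. As $x\to0$,
\[
2\varphi=\mu_1+o(|x|^2),\qquad g=Hx+o(|x|).
\]
By \eqref{eq:chart}, the Newton direction is unique and equals $-x+o(|x|)$. The direction \eqref{eq:tilt} equals $-Hx+o(|x|)$. Lemma~\ref{le:first} now gives $p_k\to\bar p$.

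At a Newton step, $R_{x_k}(v_k)=o(|x_k|)$, so $\varphi(R_{x_k}(v_k))=o(\varphi(x_k))$. Because $\sigma<1/2$, the unit step is eventually accepted. Thus
\begin{equation}\label{eq:fast}
\varphi(p_{k+1})=o(\varphi(p_k))\quad\text{along the Newton steps.}
\end{equation}
At a safeguard step, uniformly in $\alpha\in(0,1]$,
\begin{equation}\label{eq:arm2}
\varphi(R_{x_k}(\alpha v_k))-\varphi(x_k)-\sigma\alpha\langle g_k,v_k\rangle
=-(1-\sigma)\alpha\mu_2+\tfrac12\alpha^2\mu_3+o(|x_k|^2),
\end{equation}
so the step sizes of the safeguard steps are bounded away from zero.

Consider any subsequence of safeguard steps along which $x_k/|x_k|\to x$ and $\alpha_k\to\alpha>0$. The Newton direction tends to zero, so for large $k$ it was rejected by the angle test. In the limit this gives $\chi(x)\le\theta^2$. If $\theta<\theta_0$, we have a contradiction with Lemma~\ref{le:mom}. In that case there are only finitely many safeguard steps, and \eqref{eq:fast} gives \eqref{eq:super} with $N=1$.

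Suppose only that $\theta<\theta_1$. Along the same subsequence, \eqref{eq:arm2} gives $\alpha\le2(1-\sigma)\mu_2/\mu_3$ at $x$, and $x_{k+1}/|x_k|\to x-\alpha Hx$. By Lemma~\ref{le:mom}, $Q(x_{k+1})-Q(x_k)$ has a negative limit. By compactness, there is $c>0$ such that $Q(x_{k+1})\le Q(x_k)-c$ at every safeguard step of large index. Since $Q$ is bounded, there is $N$ such that any $N$ consecutive steps of large index include a Newton step. Monotonicity and \eqref{eq:fast} give $\varphi(p_{k+N})/\varphi(p_k)\to0$. This is \eqref{eq:super}, because $\varphi$ is comparable to $|x|^2$.

\medskip
\emph{Proof of (iii).} By Lemmas~\ref{le:first} and \ref{le:damp} and by \eqref{eq:dirS}, $p_k\to\bar p$. The matrix $H=\Hess\varphi(\bar p)=F'(0)^TF'(0)$ is positive semidefinite with kernel $\R e$, so the form $q$ of Lemma~\ref{le:safe} is nonnegative.

Fix $\theta'\in(\theta,\sqrt\sigma)$. By Lemma~\ref{le:accept}, every safeguard step of large index satisfies $|\Pi g_k|<\theta'|g_k|$. At such a step, $q(g_k)$ is therefore comparable to $|g_k|^2$. Also $v_k=-g_k+o(|g_k|)$, since $X(p_k)\to0$. Hence \eqref{eq:q} gives
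\[
q(g_{k+1})\le q(g_k)-\bar\alpha(\sigma-\theta'^2)|g_k|^2+o(|g_k|^2)\le(1-c)\,q(g_k).
\]
Consequently, if $i$ is large and the steps $i,i+1,\dots,j$ are all safeguard steps, then
\begin{equation}\label{eq:run}
|g_j|^2\le C(1-c)^{j-i}.
\end{equation}

For small $r>0$, consider the indices $k$ with $r<\rho(x_k)\le2r$. They are consecutive, because $\varphi(p_k)$ decreases. By \eqref{eq:loj} and \eqref{eq:run}, every run of safeguard steps among them has length at most $C\log(1/r)$. By Lemma~\ref{le:damp}, every Newton step among them multiplies $\varphi$ by at most $1-cr^{2(m-2)/3}$. So they include at most $Cr^{-2(m-2)/3}$ Newton steps, and their total number is at most
\[
Cr^{-2(m-2)/3}\log(1/r).
\]
Since $|x|\le C\rho(x)$, summing over the dyadic values $r\ge c\varepsilon$ completes the proof.
\end{proof}

For comparison with (iii), steepest descent on $\varphi$ needs a number of iterations of order $\varepsilon^{-(2m-2)}$ for the field $X(s)=s^m$ on $\R$, from any small $s_0\ne0$. The following consequence of (i) guarantees that a singularity is actually approached.

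\begin{corollary}\label{co:glob}
Let $X$ be $C^2$, let $\eta>0$ and $\Delta<\infty$, and let $\{p_k\}$ be an infinite sequence generated by Algorithm~\ref{alg}. Suppose that $\{p\in\Omega:\varphi(p)\le\varphi(p_0)\}$ is compact, and that each critical point of $\varphi$ in this set is a singularity of $X$ or a strict saddle. Then $\|X(p_k)\|\to0$. If moreover $\nabla X$ is nonsingular at these singularities and $\theta\le\sqrt\sigma$, then $\{p_k\}$ converges to one of them and \eqref{eq:super} holds, with $N=1$ when $\theta=0$.
\end{corollary}
\begin{proof}
An accumulation point exists, and by Theorem~\ref{th:main}(i) it is a singularity. Hence $\varphi(p_k)$ decreases to zero. The rest is Theorem~\ref{th:main}(ii).
\end{proof}

\begin{remark}\label{re:stop}
Like the method of \cite{BFF}, Algorithm~\ref{alg} stops if it lands exactly on a critical point, which could be a saddle. This is prevented by letting Step 2 also reject trial points with $g=0$ and $X\ne0$. Our lower bounds on $\alpha_k$ remain valid. Indeed, the short steps in Lemmas~\ref{le:first} and \ref{le:safe} end at noncritical points, and in (ii) and (iii) there is no critical point near $\bar p$ other than $\bar p$. With this rule, a run started at any noncritical point either stops at a singularity or is covered by Theorem~\ref{th:main}.
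\end{remark}

\begin{remark}
Any $\theta\in(0,1)$ can be used if the safeguard steps are given their own Armijo constant $\sigma'\in(\theta^2,1)$. Inequality \eqref{eq:D}, with $\sigma'$ in place of $\sigma$, gives $D>0$ at once when $\chi\le\sigma'$, and the other estimates on safeguard steps hold for every constant in $(0,1)$. Thus \eqref{eq:super} holds for every $\kappa$, and so does the conclusion of (iii).
\end{remark}

\section{Examples}\label{sec:ex}

In the first two subsections, $\M=\R^2$ and $R_x(v)=x+v$, and we run the method of \cite{BFF}, that is, $\eta=0$ and $\Delta=\infty$.

\subsection{Convergence to a saddle without the tilt}

Let $X(s,y)=(s/2,\,1-y^2)$. At a point $(s,0)$ with $s\ne0$, the Newton equation has no solution and the next iterate is $(3s/4,0)$. The sequence is infinite and converges to the origin, where $\Hess\varphi=\operatorname{diag}(1/4,-2)$. So item (i) is false for the original method.

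\subsection{Optimality of the thresholds}

Let $\kappa>1$, $\lambda=2/(1+\kappa^2)$, $H=\operatorname{diag}(\lambda,2-\lambda)$ and $J=H^{1/2}$. The matrix $J$ has condition number $\kappa$. Compute the moments $\mu_j$ with $H/2$, whose eigenvalues have sum $1$. In dimension two the estimates \eqref{eq:mom} are equalities:
\[
\chi=\frac{P}{b(1-b)},\qquad\frac{\mu_3}{\mu_2}=1-\frac Pb .
\]
As $x$ varies, $b$ takes every value in $(\lambda/2,1-\lambda/2)$. This interval contains $b_*=\min\{1/2,P/\sigma\}$, and $\chi=\theta_1^2$ when $b=b_*$.

First let $\theta>\theta_1(\kappa,\sigma)$ and $X(x)=Jx$. The Newton direction is rejected exactly when $\chi<\theta^2$. The unit gradient step satisfies \eqref{eq:armijo} exactly when $\mu_3/\mu_2\le1-\sigma$, that is, when $b\le P/\sigma$. Both conditions hold on the open cone where $b$ is slightly smaller than $b_*$. The unit step is multiplication by $(1-\lambda)\operatorname{diag}(1,-1)$, which preserves $b$. From every point of that cone we therefore get
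\[
|x_k|=\Big(\frac{\kappa^2-1}{\kappa^2+1}\Big)^k|x_0| .
\]
Thus $\theta_1$ cannot be increased for any $\kappa>1$ and $\sigma$, and \eqref{eq:super} is guaranteed for all condition numbers if and only if $\theta\le\sqrt\sigma$. The example also shows that \cite[Theorem 3]{BFF} needs a restriction on $\theta$.

Next let $\theta_0(\kappa)<\theta<1$. Take a unit vector $w$ with $b=1/2$, so that $\chi(w)=\theta_0^2$. Put $X(x)=Jx+|x|^2Jw$ and start at a small $x_0\neq0$. A Newton step gives
\[
x_{k+1}=|x_k|^2X'(x_k)^{-1}Jw=|x_k|^2(w+o(1)),
\]
so it is followed by a safeguard step. At a safeguard step, $\chi(x_k)\le\theta^2+o(1)$. Hence $x_k/|x_k|$ stays away from the eigenvectors of $H$, and $|x_{k+1}|\ge c|x_k|$. The sequence is therefore infinite, and \eqref{eq:super} fails for $N=1$. So $\theta_0$ cannot be increased either.

\subsection{Rayleigh quotient on the sphere}

Let $A$ be a symmetric matrix and $X(p)=Ap-\langle Ap,p\rangle p$ on the unit sphere. Up to a constant factor, this is one of the test problems of \cite{BFF}. Let $\bar p$ be a critical point of $\varphi$ with $X(\bar p)\ne0$, and put $t=\langle A\bar p,\bar p\rangle$ and $B=(A-tI)^2$. Then
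\[
2\varphi(p)=\langle Bp,p\rangle-\big(\langle Ap,p\rangle-t\big)^2 .
\]
The last term is stationary at $\bar p$, so $\bar p$ is an eigenvector of $B$. The vector $X(\bar p)=(A-tI)\bar p$ lies in the same eigenspace. Along the unit-speed great circle from $\bar p$ in the direction $X(\bar p)$, the term $\langle Bp,p\rangle$ is thus constant, while $\langle Ap,p\rangle$ has initial derivative $2\|X(\bar p)\|$. The second derivative of $\varphi$ along this circle at $\bar p$ is $-4\|X(\bar p)\|^2<0$.

Hence Corollary~\ref{co:glob} applies. For $\eta>0$ and $\Delta<\infty$, and with the rule of Remark~\ref{re:stop}, the method reaches or approaches the set of eigenvectors of $A$ from every noncritical initial point. If the eigenvalues of $A$ are simple and $\theta\le\sqrt\sigma$, every infinite run converges superlinearly in the sense of \eqref{eq:super}.

\section{Conclusions}\label{sec:con}

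A length test and an arbitrarily small deterministic tilt turn the first-order conclusion of \cite[Theorem 3]{BFF} into a second-order one, with the same line search and the same derivative information. For the original method, $\theta_0$ and $\theta_1$ are the exact thresholds for one-step and multistep superlinear convergence, apart from the boundary values themselves. The choice $0<\theta<\sqrt\sigma$ needs no knowledge of the solution and also gives rates at singularities of corank one. Theorem~\ref{th:main}(i) is asymptotic: we have not bounded the time spent near a saddle, and the waiting time in Lemma~\ref{le:kron} can grow exponentially with the dimension. Rates at nonisolated singularities and at singularities of higher corank are not treated here.

\begin{thebibliography}{99}

\bibitem{AA} M.~A. Abramson and C.~Audet. Convergence of mesh adaptive direct search to second-order stationary points. \emph{SIAM J. Optim.}, 17:606--619, 2006.

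\bibitem{AMS} P.-A. Absil, R.~Mahony, and R.~Sepulchre. \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.

\bibitem{AOT} S.~Adachi, T.~Okuno, and A.~Takeda. Riemannian Levenberg--Marquardt method with global and local convergence properties. arXiv:2210.00253.

\bibitem{Aka} H.~Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Ann. Inst. Statist. Math.}, 11:1--16, 1959.

\bibitem{BFF} M.~A.~A. Bortoloti, T.~A. Fernandes, and O.~P. Ferreira. On the globalization of Riemannian Newton method. arXiv:2008.06557.

\bibitem{BFFY} M.~A.~A. Bortoloti, T.~A. Fernandes, O.~P. Ferreira, and J.~Yuan. Damped Newton's method on Riemannian manifolds. arXiv:1803.05126.

\bibitem{BAC} N.~Boumal, P.-A. Absil, and C.~Cartis. Global rates of convergence for nonconvex optimization on manifolds. \emph{IMA J. Numer. Anal.}, 39:1--33, 2019.

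\bibitem{Che} N.~G. Chetaev. \emph{The Stability of Motion}. Pergamon Press, 1961.

\bibitem{CB} C.~Criscitiello and N.~Boumal. Efficiently escaping saddle points on manifolds. In \emph{Advances in Neural Information Processing Systems 32}, 2019.

\bibitem{DDJ} D.~Davis, D.~Drusvyatskiy, and L.~Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791.

\bibitem{DFK} T.~De~Luca, F.~Facchinei, and C.~Kanzow. A semismooth equation approach to the solution of nonlinear complementarity problems. \emph{Math. Program.}, 75:407--439, 1996.

\bibitem{OO} F.~R. de~Oliveira and F.~R. Oliveira. A global version of the Newton method for finding a singularity of the nonsmooth vector fields on Riemannian manifolds. arXiv:2006.01559.

\bibitem{FIS} A.~Fischer, A.~F. Izmailov, and M.~V. Solodov. Unit stepsize for the Newton method close to critical solutions. \emph{Math. Program.}, 187:697--721, 2021.

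\bibitem{Gri} A.~Griewank. Starlike domains of convergence for Newton's method at singularities. \emph{Numer. Math.}, 35:95--111, 1980.

\bibitem{IS} A.~F. Izmailov and M.~V. Solodov. \emph{Newton-Type Methods for Optimization and Variational Problems}. Springer, 2014.

\bibitem{KOW} L.~M. Kreusser, S.~J. Osher, and B.~Wang. A deterministic gradient-based approach to avoid saddle points. arXiv:1901.06827.

\bibitem{Lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406.

\bibitem{LVZ} A.~Leykin, J.~Verschelde, and A.~Zhao. Newton's method with deflation for isolated singularities of polynomial systems. arXiv:math/0408419.

\bibitem{MS} J.~J. Mor\'e and D.~C. Sorensen. On the use of directions of negative curvature in a modified Newton method. \emph{Math. Program.}, 16:1--20, 1979.

\bibitem{MB} A.-A. Mu\c{s}at and N.~Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804.

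\bibitem{Tru} T.~T. Truong. Backtracking New Q-Newton's method: a good algorithm for optimization and solving systems of equations. arXiv:2209.05378.

\bibitem{WS} L.~Weigl and A.~Schiela. Newton's method for nonlinear mappings into vector bundles. arXiv:2404.04073.

\end{thebibliography}

\end{document}
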